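# Optimal thresholds for sequential calibration tests of lagged forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts issued $h$ steps ahead overlap in time, so the e-values used to monitor their calibration cannot simply be multiplied. The standard remedy is to multiply them along $h$ interleaved subsequences and to average the products. This average need not be a supermartingale, and the rejection threshold $1/\alpha$ from Ville's inequality has to be raised. Arnold, Henzi and Ziegel raise it by the factor $\mathrm e\log h$, and sharp results on merging p-values reduce this to $(1+o(1))\log h$. This article shows that the smallest valid factor for the average is $\log\log h+\log\log\log h+O(1)$, and that it equals $\mathrm e/(\mathrm e-1)$ for $h=2$. The upper bound is explicit and requires no additional assumptions. The lower bounds hold at every significance level and already arise in tests of probabilistic calibration.

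## 1 Introduction

A forecaster who checks her predictions every day would like to react as soon as the evidence against their calibration is strong. For one step ahead forecasts, e-values make this possible. The running product of sequential e-values is a non-negative supermartingale under the null hypothesis, so it reaches $1/\alpha$ with probability at most $\alpha$ (Ville, 1939).

Most forecasts have a longer horizon $h$. When one outcome is observed, $h-1$ bets are still pending, and the data may already indicate how they will end. Henzi and Ziegel (2022) and Arnold et al. (2023) therefore split the time points into residue classes modulo $h$, multiply the e-values within each class, and report the average $e_t$ of the $h$ products. Arnold et al. (2023) show that $\mathbb E(e_{\tau+h-1})\le1$ for every stopping time $\tau$. To reject without waiting for the pending bets, they use a maximal inequality which yields

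$$P\Big(\sup_t e_t\ge \frac{\mathrm e\log h}{\alpha}\Big)\le\alpha,\qquad h\ge 3, \tag{1}$$

where $\mathrm e=\exp(1)$. Its proof treats the $h$ products as arbitrarily dependent.

We show that (1) has the wrong order in $h$. If $c_h$ denotes the smallest factor that can replace $\mathrm e\log h$, then

$$c_h=\log\log h+\log\log\log h+O(1),\qquad c_2=\frac{\mathrm e}{\mathrm e-1}.$$

The gain comes from two features which p-value merging ignores. The products are delayed readings of supermartingales in one common filtration, and they are read in a fixed cyclic order.

Section 2 discusses earlier work, and Section 3 introduces the setting. The results are stated in Section 4 and compared with existing thresholds in Section 5. Section 6 lists what remains open. Appendix A contains the proofs.

## 2 Related literature

Arnold et al. (2023) obtain (1) from the stronger statement that the same threshold is valid for the average $\bar e_t$ of the running maxima of the $h$ products. This is the rule that Grob et al. (2026) apply to inflation forecasts with horizons of up to twelve months.

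The reciprocal of $\bar e_t$ is a harmonic mean of p-values. Vovk and Wang (2020) show that, for $h\ge3$, the harmonic mean of $h$ arbitrarily dependent p-values becomes a p-value after multiplication by $\mathrm e\log h$. They also determine the smallest such multiplier, which can be written as

$$\gamma_h=\inf_{y>0}\,(1+h/y)\log(1+y)\sim\log h. \tag{2}$$

For $h=2$ this route gives the union bound $\gamma_2=2$, rather than $\mathrm e\log2$. Thus $P(\sup_t\bar e_t\ge x)\le\gamma_h/x$, and $c_h\le\gamma_h$. Example 5.1 shows that no argument which passes through $\bar e_t$ can improve on the order $\log h$.

Two other approaches do not yield a constant correction factor. Henzi and Ziegel (2022) stop once $e_t$ would stay above $1/\alpha$ under the worst outcome of the pending bets, which is ineffective if the e-values can be close to zero. Choe and Ramdas (2026) transform each running maximum by an adjuster to obtain an e-process. Adjusters grow sublinearly, so the implied correction is unbounded as $\alpha\to0$.

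The closest work in spirit is that of Tavyrikov et al. (2026), who apply Simes' test to the running maxima of $K$ e-processes in a common filtration. With $\psi=\log\log K$, they place the optimal correction between $\psi+\log\psi-\log\log\psi-\log 2+o(1)$ and $\psi+2\log\psi+1+o(1)$. The Simes statistic can be smaller than the average by the factor $H_K=\sum_{j\le K}1/j$, so their theorem does not improve (1). Their lower bound uses conditional winning probabilities in lotteries whose tickets are examined one after another, and our lower bounds use martingales of the same kind.

Our upper bounds follow the method of concave majorants of Burkholder (1984). The other classical ingredients are Doob's conditioning transform, the infinitesimal form of Pinsker's inequality and, for $h=2$, affine functions of the type used by Azéma and Yor (1979).

## 3 Probabilistic calibration and lagged e-values

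Let $(\mathcal F_t)$ be a filtration on a probability space $(\Omega,\mathcal F,P)$, with $\mathcal F_t$ trivial for $t\le0$. We work with a single distribution $P$; for a composite null hypothesis, the upper bounds apply to each of its members. For an integer $t$, let $\langle t\rangle\in\{1,\dots,h\}$ be its residue modulo $h$. The following notions are those of Arnold et al. (2023).

**Definition 3.1.** An adapted non-negative sequence $(E_t)_{t\in\mathbb N}$ consists of *sequential e-values at lag $h$* if $\mathbb E(E_t\mid\mathcal F_{t-h})\le1$ for all $t$. With empty products equal to one, we put

$$M_t^k=\prod_{1\le l\le t,\ \langle l\rangle=k}E_l,\qquad e_t=\frac1h\sum_{k=1}^hM_t^k,\qquad \bar e_t=\frac1h\sum_{k=1}^h\max_{l\le t}M_l^k .$$

**Example 3.1.** Let $Z_t$ be the probability integral transform (PIT) of the forecast whose outcome is observed at time $t$. The forecasts are *probabilistically calibrated at lag $h$* if each $Z_t$ is uniform on $(0,1)$ given $Z_1,\dots,Z_{t-h}$. If $f_t$ is a density on $[0,1]$ determined by $Z_1,\dots,Z_{t-h}$, then $E_t=f_t(Z_t)$ defines sequential e-values at lag $h$ in the filtration of the PIT.

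**Example 3.2.** Let $N^1,\dots,N^h$ be non-negative martingales in one filtration, with $N_t^k=1$ for $t\le0$. With $0/0=1$, put

$$E_t=N_t^{\langle t\rangle}\big/N_{t-h}^{\langle t\rangle}. \tag{3}$$

Then $\mathbb E(E_t\mid\mathcal F_{t-h})=1$, and $M_t^k=N_t^k$ whenever $\langle t\rangle=k$.

**Definition 3.2.** The *optimal correction* $c_h$ is the smallest constant such that

$$P\Big(\sup_{t\in\mathbb N}e_t\ge x\Big)\le\frac{c_h}{x},\qquad x>0,$$

for all sequential e-values at lag $h$ on all filtered probability spaces.

For any $c\ge c_h$, rejecting as soon as $e_t\ge c/\alpha$ is a test of level $\alpha$, and $\min(1,c/\max_{l\le t}e_l)$ is an anytime-valid p-value.

## 4 Optimal thresholds

### 4.1 General lags

For $s>0$, define

$$b_h(s)=\Big(\frac32+s\coth\frac s2\Big)\Big(1+\frac{3\log h}{13+16\cosh s}\Big).$$

Let $\chi(x)=1$ for $0\le x\le18\mathrm e$. For $x>18\mathrm e$, let $\chi(x)$ be the solution $\chi>1$ of

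$$36\,\mathrm e^{\chi}=x(1+\chi). \tag{4}$$

**Theorem 4.1.** *For all $h\ge2$ and $s>0$,*

$$\chi(\log h)\le c_h\le b_h(s).$$

*Consequently*

$$c_h=\log\log h+\log\log\log h+r_h,$$

*where $-3.6<r_h<1.6$ for all sufficiently large $h$.*

*Remark.* The following heuristic explains the leading term. Replace each product by the conditional expectation of its next value, and suppose that these expectations are normalized to sum to one. They then behave like the conditional distribution of an unknown index in $\{1,\dots,h\}$. Reading them one after another, while information arrives, gives a total above $x$ with probability of order $\mathrm e^{-x}$. Each such attempt uses up a constant amount of the entropy of the index. There are therefore about $\log h$ attempts, and the best of them reaches about $\log\log h$.

### 4.2 Short lags

The bound $b_h(s)$ is designed for large $h$. For lag two, a separate argument gives the exact constant.

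**Theorem 4.2.** *It holds that $c_2=\mathrm e/(\mathrm e-1)=1.5819\ldots$ Moreover, $c_3\le(1+\sqrt{2c_2})^2/3$ and $c_4\le2c_2$.*

### 4.3 Sharpness for calibration tests

One might hope that the special e-values of Example 3.1 permit a smaller threshold. The lower bounds persist, however, even if the densities are monotone and are fitted separately on each residue class.

**Proposition 4.3.** *Let $\alpha\in(0,1)$. Suppose that $h\ge2$ and $0<c<\chi(\log h)$, or that $h=2$ and $0<c<\mathrm e/(\mathrm e-1)$. Then there are forecasts which are probabilistically calibrated at lag $h$, and non-decreasing densities $f_t$ determined by $Z_{t-h},Z_{t-2h},\dots$, such that the e-values $E_t=f_t(Z_t)$ satisfy*

$$P(e_t\ge c/\alpha\text{ for some }t)>\alpha.$$

## 5 Comparison with existing tests

Table 1 lists correction factors for the process $(e_t)$.

**Table 1.** The last row is rounded upwards. It uses Theorem 4.2 for $h\le4$, and Theorem 4.1 with $s\downarrow0$ for $h=5$, with $s=1$ for $h=9,10,20$, and with $s=2$ otherwise. For the entry in parentheses, see Section 2.

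| $h$ | 2 | 3 | 4 | 5 | 9 | 10 | 20 | 100 | 400 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathrm e\log h$ | (1.88) | 2.99 | 3.77 | 4.37 | 5.97 | 6.26 | 8.14 | 12.52 | 16.29 |
| $\gamma_h$ | 2.00 | 2.75 | 3.22 | 3.56 | 4.41 | 4.56 | 5.48 | 7.46 | 9.07 |
| This article | 1.59 | 2.58 | 3.17 | 4.09 | 4.31 | 4.34 | 4.54 | 4.91 | 5.14 |

The factor $\gamma_h$ is also valid for the larger statistic $\bar e_t$. For that statistic, a logarithmic correction cannot be avoided.

**Example 5.1.** Let $J$ be uniform on $\{1,\dots,h\}$, and let $\xi$ be an independent Bernoulli variable with mean $\alpha$, disclosed at time one. At each of the times $h+1,2h+1,\dots,(h-1)h+1$, eliminate a uniformly chosen remaining index other than $J$. Apply (3) to $N_t^k=h\xi\alpha^{-1}P(J=k\mid\mathcal F_t)$, $t\ge1$.

On $\{\xi=1\}$, the index eliminated when $j$ candidates remain has running maximum at least $h/(j\alpha)$, and the index $J$ reaches $h/\alpha$. Hence $\bar e_t$ reaches $H_h/\alpha$ with probability at least $\alpha$. Every valid correction for $\bar e_t$, including $\gamma_h$, is therefore at least $H_h$.

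For $h\ge100$ we have $b_h(2)<4.13+0.17\log h<\log h+0.57<H_h$. Since $\gamma_h$ and $b_h(s)$ increase with $h$, this and Table 1 show that our bounds are below $\gamma_h$ for $h=2,3,4$ and for all $h\ge9$. For $5\le h\le8$, one should continue to use $\gamma_h$.

Because $e_t\le\bar e_t$, a lower threshold for $e_t$ does not lead to an earlier rejection on every path. The two rules can, however, be combined. For $h\ge3$, taking $y=h$ in (2) shows that $\gamma_h<\mathrm e\log h$, and the union bound gives the following.

**Corollary 5.1.** *Let $h\ge3$ and $c_h'=\inf_{s>0}b_h(s)\big/\big(1-\gamma_h/(\mathrm e\log h)\big)$. The test which rejects as soon as*

$$\bar e_t\ge\frac{\mathrm e\log h}{\alpha}\qquad\text{or}\qquad e_t\ge\frac{c_h'}{\alpha}$$

*has level $\alpha$. It never rejects later than the test of Arnold et al. (2023), and $c_h'\sim\frac{\mathrm e}{\mathrm e-1}\log\log h$.*

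## 6 Discussion

Continuous monitoring of the average of lagged products is much cheaper than p-value merging suggests. The e-values need not be changed, and the results apply equally to forecast comparison and to any other problem with sequential e-values at lag $h$. They concern the threshold only, and do not affect the slower growth of $e_t$ that results from splitting the sample into $h$ parts.

We have not determined whether the remainder $r_h$ converges, nor the value of $c_h$ for any $h\ge3$. Better explicit bounds for lags between five and eight would be of practical interest.

## A Proofs of theoretical results

### A.1 Reduction to a common filtration

Write $|y|=\sum_k|y_k|$. A *system of size $h$* is a process $Y_t=(Y_t^1,\dots,Y_t^h)$, $t\ge0$, whose coordinates are non-negative supermartingales in one filtration with trivial initial $\sigma$-algebra. Its *mass* is $|Y_0|$. Its *readings* and *window sums* are

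$$m_t=Y_t^{\langle t\rangle},\qquad W_t=m_{t-h+1}+\dots+m_t,\qquad t\ge1,$$

where $m_t=0$ for $t\le0$.

**Lemma A.1.** *For any sequential e-values at lag $h$ there is a system with $Y_0=(1/h,\dots,1/h)$ and $W_{t+h}=e_t$ for all $t\ge1$.*

*Proof.* For $t\ge1$, let $n_k(t)$ be the smallest $n\ge t$ with $\langle n\rangle=k$, and put $N_t^k=\mathbb E(M^k_{n_k(t)}\mid\mathcal F_t)$. Put $N_t^k=1$ for $t\le0$.

We have $\mathbb E(N_1^k)=\mathbb E(E_k)\le1$. Let $t\ge1$. If $\langle t\rangle\ne k$, then $n_k(t+1)=n_k(t)$, so $\mathbb E(N^k_{t+1}\mid\mathcal F_t)=N_t^k$. If $\langle t\rangle=k$, then

$$\mathbb E(N_{t+1}^k\mid\mathcal F_t)=M_t^k\,\mathbb E(E_{t+h}\mid\mathcal F_t)\le M_t^k=N_t^k .$$

Thus $Y_t=N_{t-h}/h$ is a system in the filtration $(\mathcal F_{t-h})$. For $t-h<l\le t$ we have $h\,m_{l+h}=M_l^{\langle l\rangle}=M_t^{\langle l\rangle}$, and summing over $l$ gives the claim. ∎

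**Lemma A.2.** *Suppose that for a system $Y$ the event $A=\{\max_{t\le T}W_t\ge\lambda\}$ has probability $p>0$. Then there is a system with initial value $Y_0/p$ for which the corresponding event has probability one.*

*Proof.* Let $P'=P(\cdot\mid A)$ and $D_t=P(A\mid\mathcal F_t)$, so that $P'$ has density $D_t/p$ on $\mathcal F_t$. Put $Y_t'=Y_t/D_t$ where $D_t>0$, and $Y'_t=0$ elsewhere. Up to null sets, $\{D_{t+1}>0\}\subset\{D_t>0\}$. Hence for $B\in\mathcal F_t$, coordinatewise,

$$\mathbb E'(Y_{t+1}';B)=p^{-1}\mathbb E(Y_{t+1};B,D_{t+1}>0)\le p^{-1}\mathbb E(Y_t;B,D_t>0)=\mathbb E'(Y_t';B).$$

So $Y'$ is a system under $P'$. Finally, $P'(A)=1$, and $Y'\ge Y$ holds $P'$-almost surely. ∎

### A.2 The upper bound for general lags

Fix $s>0$ and put

$$\theta=\frac32,\qquad\delta=\frac1{2+2\cosh s},\qquad\varepsilon=\frac{3\delta}8,\qquad\lambda=\theta+\int_0^\infty\frac{\mathrm du}{\delta+u+u^2}.$$

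With $r=\tanh(s/2)$, the denominator factors as $(u+\frac{1-r}2)(u+\frac{1+r}2)$. Therefore $\lambda=\theta+s\coth(s/2)$, and

$$b_h(s)=\lambda\Big(1+\frac{\varepsilon\log h}{1-\varepsilon}\Big). \tag{5}$$

Let $g$ be the continuous function on $[0,\lambda)$ which vanishes on $[0,\theta]$ and solves $g'=\delta+g+g^2$ on $(\theta,\lambda)$. It is non-decreasing, it tends to infinity at $\lambda$, and

$$\int_0^\lambda g(x)\,\mathrm dx=\int_0^\infty\frac{u\,\mathrm du}{\delta+u+u^2}=\infty. \tag{6}$$

Let $\Delta=\{y\in[0,\infty)^h:|y|\le1\}$. For $a\in[0,\lambda)^h$ and $y\in\Delta$, define

$$
\begin{aligned}
S_{a,y}(u)&=\sum_{j}y_j\mathbb 1\{a_j>u\},\\
Q(a,y)&=\frac\delta2\int_0^{\theta\wedge\max_ja_j}\Big(u+S_{a,y}(u)-\frac{1+|y|}2\Big)_+^2\,\mathrm du,\\
V(a,y)&=|y|+\sum_jy_jg(a_j)+Q(a,y),\\
\operatorname{Ent}(y)&=\sum_jy_j\log(1/y_j)\ge0 .
\end{aligned}
$$

In the application, $a_j$ will be the sum of the readings made since coordinate $j$ was last read. Our potential is

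$$U(a,y)=\begin{cases}\min\{1,\,V(a,y)+\varepsilon\operatorname{Ent}(y)\},&y\in\Delta,\\ 1,&y\in[0,\infty)^h\setminus\Delta.\end{cases}$$

The next two lemmas control its change when $Y$ moves and when a coordinate is read.

**Lemma A.3.** *For each $a$, the function $U(a,\cdot)$ is continuous, concave and coordinatewise non-decreasing on $[0,\infty)^h$.*

*Proof.* Consider a segment $z\mapsto y+zw$ in $\Delta$ on which all coordinates are positive. For fixed $u$, the expression inside the positive part in $Q$ is affine in $z$. Its slope has the form $\frac12\sum_j\pm w_j$, so it is at most $|w|/2$ in absolute value. The range of integration has length at most $\theta$, and $\delta\theta/4=\varepsilon$. It follows that

$$z\mapsto Q(a,y+zw)-\tfrac{\varepsilon}{2}|w|^2z^2$$

is concave. By the Cauchy–Schwarz inequality and $|y+zw|\le1$,

$$\frac{\mathrm d^2}{\mathrm dz^2}\operatorname{Ent}(y+zw)=-\sum_j\frac{w_j^2}{y_j+zw_j}\le-|w|^2 .$$

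The other terms of $V$ are linear in $y$. Hence $V+\varepsilon\operatorname{Ent}$ is concave on the segment, and by continuity on all of $\Delta$. So is $U$.

Since $V\ge|y|$, we have $U=1$ on $\{|y|=1\}$, and $U$ is continuous. On a segment which leaves $\Delta$, the function $U$ is concave up to the exit point, attains its maximum there, and is constant afterwards. It is therefore concave on the whole segment. Finally, a non-negative concave function on a half-line is non-decreasing. ∎

**Lemma A.4.** *Suppose that $U(a,y)<1$ and $a_k=\max_ja_j$. Then $a_k+y_k<\lambda$. If $a_k'=0$ and $a_j'=a_j+y_k$ for $j\ne k$, then $a'\in[0,\lambda)^h$ and $U(a',y)\le U(a,y)$.*

*Proof.* The assumption gives $y\in\Delta$ and $V(a,y)<1$. Write $m=y_k$ and $S=S_{a,y}$. We let the reading accumulate continuously. For $0\le z\le m$ with $a_k+z<\lambda$, put

$$
\begin{aligned}
G(z)&=(m-z)g(a_k+z)+\sum_{j\ne k}y_jg(a_j+z),\\
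R(z)&=\frac\delta2\int_0^{a_k\wedge(\theta-z)}\Big(u+S(u)-\frac{1+|y|}2\Big)_+^2\,\mathrm du,\\
v(z)&=|y|+G(z)+R(z).
\end{aligned}
$$

Note that $\theta-z>0$. The function $v$ is non-negative, continuous and piecewise continuously differentiable, with $v(0)=V(a,y)$. We claim that, apart from finitely many points,

$$v'(z)\le g(a_k+z)\big(v(z)-1\big). \tag{7}$$

If $a_k+z<\theta$, both sides vanish. Let $a_k+z>\theta$ and $a_j+z\ne\theta$ for all $j$. Put $g^*=g(a_k+z)$ and

$$\sigma=S(\theta-z)-z=(m-z)+\sum_{j\ne k}y_j\mathbb 1\{a_j+z>\theta\}\in[0,|y|].$$

Then

$$R'(z)=-\frac\delta2\Big(\theta+\sigma-\frac{1+|y|}2\Big)^2\le-\frac\delta2\Big(\frac12+\sigma\Big)^2\le-\delta\sigma .$$

For $\theta<x\le a_k+z$, the differential equation gives $g'(x)\le\delta+g^*(1+g(x))$. Therefore

$$G'(z)\le-g^*+\delta\sigma+g^*\big(\sigma+G(z)\big).$$

Adding the last two inequalities and using $\sigma+G\le v$ proves (7).

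By (7), the function $(1-v(z))\exp\big(-\int_{a_k}^{a_k+z}g\big)$ is non-decreasing. Hence

$$1\ge1-v(z)\ge\big(1-v(0)\big)\exp\Big(\int_{a_k}^{a_k+z}g(x)\,\mathrm dx\Big),$$

where $1-v(0)>0$. If $a_k+m\ge\lambda$, letting $z\uparrow\lambda-a_k$ contradicts (6). Thus $a_k+m<\lambda$, which implies $a'\in[0,\lambda)^h$. Taking $z=m$ gives $v(m)\le v(0)$.

It remains to check that $V(a',y)\le v(m)$. Clearly $\sum_jy_jg(a_j')=G(m)$. For $0\le u<m$ we have

$$u+S_{a',y}(u)=u+|y|-m\le(1+|y|)/2,$$

so the integrand of $Q(a',y)$ vanishes there. For $m\le u<\max_ja_j'$ we have $u-m<a_k$, and consequently

$$u+S_{a',y}(u)=(u-m)+S(u-m).$$

Shifting the variable of integration by $m$ gives $Q(a',y)\le R(m)$. The entropy term does not depend on $a$, so the lemma follows. ∎

*Proof of the upper bound in Theorem 4.1.* First consider a system with $Y_0=(\nu/h,\dots,\nu/h)$ for which $\max_{t\le T}W_t\ge\lambda$ almost surely. We show that

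$$\frac1\nu\le1+\frac{\varepsilon\log h}{1-\varepsilon}. \tag{8}$$

We may assume $\nu<1$. Let $a(0)=0$. Obtain $a(t)$ from $a(t-1)$ by setting coordinate $\langle t\rangle$ to zero and adding $m_t$ to all other coordinates. Then $a(t-1)$ is $\mathcal F_{t-1}$-measurable, its coordinate $\langle t\rangle$ is a largest one, and

$$W_t=a_{\langle t\rangle}(t-1)+m_t .$$

Let $\tau$ be the first $t\ge1$ with $U(a(t-1),Y_t)=1$. By induction, Lemma A.4 shows that this is well defined and that, for $1\le t<\tau$,

$$W_t<\lambda,\qquad a(t)\in[0,\lambda)^h,\qquad U(a(t),Y_t)\le U(a(t-1),Y_t).$$

In particular, $\tau\le T$ almost surely.

Put $X_0=U(0,Y_0)$, $X_t=U(a(t-1),Y_t)$ for $1\le t\le\tau$, and $X_t=1$ for $t>\tau$. On $\{t<\tau\}$, Lemma A.3 and the conditional Jensen inequality give

$$\mathbb E(X_{t+1}\mid\mathcal F_t)\le U\big(a(t),\mathbb E(Y_{t+1}\mid\mathcal F_t)\big)\le U(a(t),Y_t)\le X_t .$$

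Thus $X$ is a supermartingale with $X_T=1$. Using $\nu\log(1/\nu)\le1-\nu$, we obtain

$$1\le X_0\le\nu+\varepsilon\nu\log(h/\nu)\le\nu+\varepsilon\nu\log h+\varepsilon(1-\nu),$$

which is (8).

Now take sequential e-values at lag $h$ and $x>0$. Multiply the system of Lemma A.1 by $\lambda/x$, and let $p$ be the probability that its window sum reaches $\lambda$ by time $T$. If $p>0$, then by Lemma A.2 we may apply (8) with $\nu=\lambda/(xp)$. By (5), this gives $p\le b_h(s)/x$. Letting $T\to\infty$ yields

$$P(e_t\ge x\text{ for some }t)\le b_h(s)/x.$$

Applying this at levels increasing to $x$ gives the same bound for the event $\{\sup_te_t\ge x\}$. ∎

### A.3 The lower bound for general lags

Call a system *winning* if it is defined on a finite probability space, its coordinates are martingales, and on every outcome $W_{jh}\ge1$ for some $j\ge1$. A winning system remains winning when it is multiplied by a constant larger than one.

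**Lemma A.5.** *Suppose there is a winning system of size $h$ and mass $\nu$, and let $\alpha\in(0,1)$. Then there are e-values of the form described in Proposition 4.3 for which $e_t$ reaches $1/(\alpha\nu)$ with probability at least $\alpha$. In particular, $c_h\ge1/\nu$.*

*Proof.* Let $\xi$ be Bernoulli with mean $\alpha$ and let $\rho$ be uniform on $\{1,\dots,h\}$, independent of each other and of the system $Y$. For $t\ge1$, let $\mathcal G_t$ be generated by $\xi$, $\rho$ and the information of the system up to time $(t-\rho)_+$. Put

$$N_t^k=\frac{h\xi}{\alpha\nu}\,Y_{(t-\rho)_+}^{\langle k-\rho\rangle},\qquad t\ge1 .$$

For $t\le0$, let $\mathcal G_t$ be trivial and $N_t^k=1$. Since $\mathbb E(N_1^k)=1$, each $N^k$ is a martingale. The e-values (3) satisfy $e_{jh+\rho}=\xi W_{jh}/(\alpha\nu)$ for $j\ge1$. Hence $e_t$ reaches $1/(\alpha\nu)$ on $\{\xi=1\}$.

It remains to represent these e-values through a PIT. Discard outcomes of probability zero. For $t\ge1$ and each atom $B$ of $\mathcal G_{t-h}$, divide the unit interval into consecutive intervals $I_C$, one for each atom $C\subset B$ of $\mathcal G_t$. Give $I_C$ the length $P(C\mid B)$, and order the intervals by the value of $E_t$ on $C$. The step function which takes this value on $I_C$ is a non-decreasing density, because $\mathbb E(E_t\mid B)=1$.

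Let $f_t$ be this density for the realized atom $B$. Using a fresh auxiliary uniform variable, draw $Z_t$ uniformly from the interval $I_C$ of the realized atom $C$. Then $E_t=f_t(Z_t)$.

The variable $Z_t$ is uniform given $\mathcal G_{t-h}$ and the auxiliary variables up to time $t-h$. It is therefore uniform given $Z_1,\dots,Z_{t-h}$. Since $B$ and $Z_t$ determine $C$, induction shows that $B$, and thus $f_t$, is a function of $Z_{t-h},Z_{t-2h},\dots$. Finally, $Z_t$ is the PIT of the uniform forecast for the outcome $Z_t$. ∎

**Lemma A.6.** *Suppose there are winning systems of sizes $h_1,\dots,h_n$ and masses $\nu_1,\dots,\nu_n$, where*

$$\sum_{i=1}^nh_i\le h,\qquad\sum_{i=1}^n\frac{\nu_i}{i+1}\ge1 .$$

*Then there is a winning system of size $h$ and mass $\sum_{i=1}^n\nu_i/(i(i+1))$.*

*Proof.* Choose consecutive disjoint blocks $B_1,\dots,B_n$ in $\{1,\dots,h\}$, of sizes $h_1,\dots,h_n$. Coordinates outside the blocks are zero. Let $y^{(i)}$ be the initial value of the $i$th system.

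Let $J\in\{1,\dots,n+1\}$ satisfy $P(J\ge i)=1/i$. For $i\le n$,

$$P(J=i)=\frac1{i(i+1)},\qquad P(J=i\mid J\ge i)=\frac1{i+1}.$$

At time $1+\max B_i$, disclose whether $J=i$. For $t\le2h$, let $Y_t$ equal $P(J=i\mid\mathcal F_t)\,y^{(i)}$ on $B_i$. This is a martingale with the stated mass, and $J$ is known by time $2h$.

If $J=n+1$, then each block $B_i$ is first read while it has the value $y^{(i)}/(i+1)$. Hence $W_h\ge1$.

If $J=i\le n$, then $Y_{2h}$ equals $y^{(i)}$ on $B_i$ and zero elsewhere. From then on, run an independent copy of the $i$th system on $B_i$. Let it make one step at each time $t>2h$ with $\langle t\rangle\in B_i$, and keep it constant at all other times. Its window sum at time $jh_i$ equals $W_{(j+2)h}$, so the new system is winning. ∎

*Proof of the lower bound in Theorem 4.1.* By Lemma A.5, it suffices to construct, for each $h\ge1$, a winning system of size $h$ and mass $1/\chi(\log h)$. We use induction on $h$. If $\log h\le18\mathrm e$, a constant system of mass one will do.

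Otherwise write $x=\log h$ and $\chi=\chi(x)>1$. Put $n=\lceil2\mathrm e^\chi\rceil-2$, so that $n+1\le2\mathrm e^\chi\le n+2$. For $i\le n$, let

$$h_i=\Big\lfloor\frac h{i(i+1)}\Big\rfloor,\qquad d_i=\log\big(2i(i+1)\big).$$

We have $d_i\le2\chi+\log8\le2.1(1+\chi)$ and $(1+\chi)^2\mathrm e^{-\chi}\le4/\mathrm e<1.5$. Together with (4), this gives $d_i\le x/10$. In particular $h\ge2i(i+1)$, so that

$$1\le h_i<h,\qquad \log h_i\ge x-d_i,\qquad \sum_ih_i\le h.$$

Let $\chi_i=\chi(\log h_i)$. Differentiating (4) shows that $\chi'(u)=(1+\chi(u))/(u\chi(u))\le2/u$ for $u>18\mathrm e$. The function $\chi(\cdot)$ is continuous, and it is constant below $18\mathrm e$. Therefore

$$0\le\chi-\chi_i\le\frac{20d_i}{9x}\le\frac29 .$$

It follows that $\chi_i\ge7\chi/9$ and

$$\frac1\chi\le\frac1{\chi_i}\le\frac1\chi+\frac{3d_i}{x\chi^2}. \tag{9}$$

By the induction hypothesis there are winning systems of sizes $h_i$ and masses $1/\chi_i$. Lemma A.6 applies, because

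$$\sum_{i=1}^n\frac1{(i+1)\chi_i}\ge\frac1\chi\log\frac{n+2}2\ge1 .$$

To bound the resulting mass, note that

$$\sum_{i\ge1}\frac{\log(2i(i+1))}{i(i+1)}=\log2+\sum_{i\ge2}\frac{2\log i}{i^2-1}\le\frac53\log2+\frac14\log3+\frac{32}{15}\int_3^\infty\frac{\log u}{u^2}\,\mathrm du<3 .$$

By (9), the mass is at most

$$\frac1\chi\Big(1-\frac1{n+1}\Big)+\frac9{x\chi^2}\le\frac1\chi\Big(1-\frac1{2\mathrm e^\chi}+\frac9{x\chi}\Big)\le\frac1\chi .$$

The last step uses $x\chi=36\mathrm e^\chi\chi/(1+\chi)\ge18\mathrm e^\chi$. Scaling the system up to mass $1/\chi$ completes the induction. ∎

*Proof of the expansion in Theorem 4.1.* Let $L=\log\log h$. For large $h$, equation (4) with $x=\log h$ reads $\chi=L-\log36+\log(1+\chi)$. Hence

$$\chi(\log h)=L+\log L-\log36+o(1).$$

For $s=L+\log(3L/8)$, the two factors of $b_h(s)$ are $s+3/2+o(1)$ and $1+(1+o(1))/L$. Hence

$$b_h(s)=L+\log L+\tfrac52+\log\tfrac38+o(1).$$

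Since $\log36<3.6$ and $\frac52+\log\frac38<1.6$, the claim follows. ∎

### A.4 Short lags and calibration tests

*Proof of Theorem 4.2.* We first show that every system of size two and mass $\nu$ satisfies

$$P(W_t\ge1\text{ for some }t)\le\frac{\mathrm e}{\mathrm e-1}\,\nu. \tag{10}$$

For $j\in\{1,2\}$ and $u\in[1/\mathrm e,1]$, define

$$\ell_{j,u}(y)=u+y_j\log(1/u)+y_{3-j}=|y|+u-y_j(1+\log u).$$

On $[0,\infty)^2$ these functions are affine, non-decreasing and at least $u\ge1/\mathrm e$. For given $y$, the value $\ell_{j,u}(y)$ is minimized by choosing $j$ with $y_j=\max(y_1,y_2)$ and letting $u$ be the point of $[1/\mathrm e,1]$ closest to $y_j$.

Let $\ell_t$ be this minimizer for $y=Y_t$. Put $X_0=\ell_0(Y_0)$ and $X_t=\ell_{t-1}(Y_t)$ for $t\ge1$. Then

$$\mathbb E(X_{t+1}\mid\mathcal F_t)\le\ell_t(Y_t)\le X_t,\qquad X_0\le1/\mathrm e+\nu .$$

By Ville's inequality for $X-1/\mathrm e$, the process $X$ reaches one with probability at most $\nu/(1-1/\mathrm e)$.

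Suppose that $X_t<1$ for all $t$. Fix $t\ge1$, and assume by symmetry that $\langle t\rangle=1$. Write $y=Y_t$, $z=Y_{t+1}$ and $\ell_t=\ell_{j,u}$. Then $W_{t+1}=y_1+z_2$, and both $\ell_t(y)$ and $\ell_t(z)$ are less than one. In particular $u<1$, so $u=\max(y_1,y_2,1/\mathrm e)$.

Case 1: $j=1$ or $u=1/\mathrm e$. Then $\ell_t=\ell_{1,u}$, and $y_1+z_2\le u+z_2\le\ell_t(z)<1$.

Case 2: $j=2$ and $u=y_2=\mathrm e^{-w}$ with $0<w<1$. The inequality $\ell_t(y)<1$ says that $1-y_1>u(1+w)$. If $y_1+z_2\ge1$, then

$$\ell_t(z)\ge u+wz_2\ge u(1+w+w^2)\ge u\,\mathrm e^w=1,$$

a contradiction.

Thus $W_{t+1}<1$ for all $t\ge1$. Since $W_1\le W_2$, this proves (10). By scaling and Lemma A.1, $c_2\le\mathrm e/(\mathrm e-1)$.

For the converse, fix $n\in\mathbb N$ and put $q=\mathrm e^{-1/n}$. Let $J\in\{0,\dots,n\}$ satisfy $P(J\ge i)=q^i$, and disclose at time $2i+2$ whether $J=i$. Define

$$Y_t^1=P(J=n\mid\mathcal F_t),\qquad Y_t^2=\mathbb E(1-q^{n-J}\mid\mathcal F_t).$$

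On $\{J=i\}$ we have $m_{2i+1}=q^{n-i}$ and $m_{2i+2}=1-q^{n-i}$, so the system is winning. Since $\mathbb E(q^{n-J})=n(1-q)q^n+q^n$, its mass is $1-n(1-q)/\mathrm e$. This tends to $1-1/\mathrm e$ as $n\to\infty$, and Lemma A.5 gives $c_2\ge\mathrm e/(\mathrm e-1)$.

For $h\in\{3,4\}$, split the coordinates of the system from Lemma A.1 into two groups with at most two members each. Observed only at the times when one of its members is read, each group is itself a system. Its contribution to $W_t$ is its latest window sum.

By (10) and Ville's inequality, the contribution of group $i$ reaches $x_i$ with probability at most $w_i/x_i$. Here $w_i=2c_2/h$ for a pair and $w_i=1/h$ for a single coordinate. The union bound, minimized over $x_1+x_2=x$, gives $c_h\le(\sqrt{w_1}+\sqrt{w_2})^2$, which is the stated bound in both cases. ∎

*Proof of Proposition 4.3.* Under either assumption, the constructions above provide a winning system of size $h$ and mass $\nu<1/c$. Choose $\alpha'\in(\alpha,1)$ with $1/(\alpha'\nu)\ge c/\alpha$, and apply Lemma A.5 with $\alpha'$ in place of $\alpha$. ∎
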